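# Matching the Offline Server Running Cost with Unknown Job Sizes under Backlog Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study job scheduling in a fixed cloud computing cluster when arrivals are arbitrary and the size of a job, at most $S$ slots, is revealed only on its completion. The benchmark is the cheapest offline schedule that knows all arrivals and sizes and keeps the unfinished work at most $B$. We assume that such a schedule exists and that migration causes no downtime. We give a randomized algorithm whose backlog and *total* excess cost over $T$ slots are both $O(B+S\log((T+B)/\delta))$, with probability at least $1-\delta$, on every input fixed in advance. The constants depend only on the cluster. On a one-server example, this backlog is order optimal when $T$ is large and $2^{-B}\le\delta\le 1/T$. We also show that a deterministic algorithm with logarithmic weights never spends more than the benchmark. Its backlog is $B$ times a polynomial in $S$, and deterministic algorithms can need backlog $\Omega(SB)$. For fixed $S$, both algorithms migrate $O(1/B)$ jobs per slot. In the worst case, a migration rate inversely proportional to the backlog is unavoidable at bounded excess cost.

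## 1 Introduction

A cloud operator saves energy by holding jobs until they can be packed well. How much can be saved depends on the backlog that the operator tolerates. It also appears to depend on what the operator knows, since future demand is uncertain and a request for a virtual machine (VM) seldom states its duration.

Haritha and Singh [1] studied the tradeoff among backlog, server running cost and job migration. For i.i.d. arrivals strictly inside the capacity region, their drift-plus-penalty algorithms come within $O(1/V)$ per slot of the least cost compatible with stability, where $V$ is the weight on cost. They obtain this order with and without job size information, and conclude that the information is not needed order-wise. For unknown sizes, however, they show only that the mean backlog is finite.

We ask how much backlog it takes to make up for the missing information when there is no statistical model and no spare capacity. We require the same cost as a scheduler that knows everything, with no gap per slot.

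There are two obstacles. First, the number of waiting jobs determines their work only up to a factor $S$, so the error in the scheduler's view grows with its backlog. Second, the only way to learn a size is to run the job, and running jobs at the wrong time costs energy. If each such test adds a fixed amount to the cost, the excess grows linearly with time.

### 1.1 Related Work

Maguluri et al. [2] gave max-weight algorithms for VM scheduling. Maguluri and Srikant [3] used logarithmic weights for unknown i.i.d. sizes, and [1] added costs to this approach. Our deterministic algorithm is a rescaled, frame-based version of [1, Algorithm 2].

Neely [4] developed the drift-plus-penalty method and its virtual queues. In [5] he compared it with lookahead policies on arbitrary sample paths. That comparison assumes known queue contents and leaves a gap proportional to $1/V$ per slot. Andrews et al. [6] and Lim et al. [7] studied the stability of max-weight under adversarial traffic. Sharifnassab et al. [8] bounded its sensitivity to cumulative arrival fluctuations. Queue contents are known in these works too.

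Motwani et al. [9] introduced the competitive analysis of scheduling with unknown sizes. Im et al. [10] treated packing constraints, with completion time and flow time as objectives. Jajoo et al. [11] estimate running times by executing a random sample of tasks first. We use this idea, and show how to schedule the samples without an accumulating cost.

Our path lemma (Lemma A.2) is a relative of the perceptron cycling theorem [12] and of Craciun's toric differential inclusions [13]. Its proof adapts the slope-dependent tolerance and the plateau argument of recent work on reaction networks [14], [15]. Theorem 3.1 also uses an approximation lemma of [14]. Our main result, Theorem 4.1, uses instead a two-scale lemma that we prove with power diagrams [16].

### 1.2 Our Contribution

The upper bounds below assume that some offline schedule keeps the backlog at most $B$, and that $B$ and $S$ are given to the algorithm.

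1. We give a randomized algorithm whose backlog and total excess cost are $O(B+S\log((T+B)/\delta))$ with probability at least $1-\delta$, for inputs fixed in advance. The coefficient of $B$ does not depend on the job sizes.
2. We show that logarithmic weights match the offline cost at all times, deterministically and with no additive term. The backlog is $O((S+4)^C B)$, where $C$ depends only on the cluster.
3. We prove a backlog lower bound of order $B+S\min\{B,\log(1/\delta)\}$ on a one-server cluster, for long horizons and small $\delta$. It matches the first result when $2^{-B}\le\delta\le1/T$, and it separates randomized from deterministic algorithms.
4. We show, on another one-server cluster, that with backlog $Q$ the excess cost and the migrations together amount to $\Omega(1/Q)$ per slot over long horizons.

*Organization of the paper.* Section 2 gives the model. Sections 3 and 4 present the deterministic and the randomized algorithm. Section 5 states the lower bounds, and Section 6 concludes. The proofs are in the appendices.

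## 2 System Model

The cluster has $L$ servers and offers $M$ VM types. Server $l$ has a finite set $\mathcal W^l\subset\mathbb Z_+^M$ of feasible configurations, closed under removing VMs. Running $v\in\mathcal W^l$ for one slot costs $c^l(v)$, where $c^l$ is nondecreasing and $c^l(0)=0$. This includes the affine and binary power models of [1]. Every type fits on some server.

Let $\mathcal W=\sum_l\mathcal W^l$ be the set of cluster configurations, and put
$$c(v)=\min\Big\{\sum_l c^l(v^l): v^l\in\mathcal W^l,\ \sum_l v^l=v\Big\},\qquad N=\max_{v\in\mathcal W}\|v\|_1 .$$
The set $\mathcal W$ is closed under removing VMs, and $c$ is nondecreasing. A *constant* may depend on the cluster, but not on $S$, $B$, $T$, $\delta$ or the input.

*Job arrival model.* An input is any sequence of jobs, each with an arrival slot, a type and a size in $\{1,\dots,S\}$. Simultaneous arrivals have a fixed order. An online algorithm sees a job's type on arrival, but learns its size only on completion.

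### 2.1 Backlog Evolution

A job occupies at most one VM in a slot. Let $n_m(t)$ be the number of type-$m$ jobs present after the arrivals of slot $t$, and let $J_m(t)$ be their remaining work. Let $A_m(t)$ be the type-$m$ work that arrives in slots $1,\dots,t$. If $v(t)\in\mathcal W$ counts the jobs served in slot $t$, then
$$J(t)=A(t)-\sum_{i<t}v(i).$$
The *backlog* is $\sum_mJ_m(t)$.

### 2.2 Costs

We write $\mathrm{Cost}(t)$ for the server running cost of slots $1,\dots,t$. A *migration* occurs in slot $t$ when an unfinished job that ran on a server in slot $t-1$ does not run on that server in slot $t$. As in the online migration model of [1], it causes no downtime. We count migrations separately from the running cost.

### 2.3 The Benchmark

A *$B$-schedule* for horizon $T$, where $B\ge1$ is an integer, is a schedule whose backlog is at most $B$ in slots $1,\dots,T$. It may use all sizes and all future arrivals, and it may migrate freely. Let $\mathrm{OPT}_B(T)$ be the least running cost of a $B$-schedule. The input is *$B$-feasible* if a $B$-schedule exists. Such an input may load the cluster exactly to capacity.

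## 3 Deterministic Scheduling with Unknown Job Sizes

Both of our algorithms work in frames of $\tau$ slots. Put $Z=N\tau$.

*Frame rule.* In the first slot $t_0$ of a frame, compute weights $w\ge0$, with $w_m=0$ whenever $n_m(t_0)\le Z$. Choose $v\in\mathcal W$ to maximize $w\cdot v-Vc(v)$, subject to $v_m=0$ for those types. Hold a cheapest implementation of $v$ throughout the frame. Fill its VMs with jobs that were present at $t_0$, and refill a VM whenever its job finishes. No job is interrupted inside a frame.

A frame uses at most $Z$ jobs, so every VM stays busy. At most $Nt/\tau$ migrations occur by slot $t$. Removing VMs of weight zero never lowers the objective, and hence
$$w\cdot(u-v)+V\big(c(v)-c(u)\big)\le0\qquad\text{for all }u\in\mathcal W. \tag{1}$$

> **Algorithm 1: Logarithmic weights**
>
> Apply the frame rule with $\tau=B$ and $w_m=\ln\max\{1,n_m(t_0)/Z\}$. Jobs of the same type may be taken in any order.

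**Theorem 3.1.** There are constants $C_V$ and $C$ such that Algorithm 1 with $V=C_V\ln(S+4)$ satisfies the following, for every $T$ and every input that is $B$-feasible for horizon $T$.

- (a) The backlog is at most $MN(S+4)^CB$ in slots $1,\dots,T$.
- (b) $\mathrm{Cost}(T)\le\mathrm{OPT}_B(T)$.
- (c) At most $NT/B$ migrations occur.

**Remark 3.1.** In [1] the cost gap is reduced by increasing $V$. Here $V$ does not depend on $B$, and the tradeoff is set by the scale inside the logarithm. Since the algorithm is deterministic, the theorem also covers sizes chosen in response to its decisions.

*Proof.* See Appendix B.

## 4 Randomized Scheduling with Unknown Job Sizes

We now remove the dependence of the coefficient of $B$ on $S$. Fix a horizon $T$ and $\delta\in(0,1)$, and put
$$\ell=\ln\frac{2(NT+B)^2}{\delta},\qquad K=B+S\ell,\qquad \tau=\lceil K/S\rceil,\qquad G=4MN .$$

The algorithm marks random jobs as *probes* and serves them first, in order to estimate the work of the other jobs. Priority alone is not enough, because a type that looks lightly loaded may receive no service at all. We therefore add a request counter $y_m$, which raises the weight of type $m$ while its probes wait. The counter acts on a scale about $S$ times finer than the estimate does.

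> **Algorithm 2: Probing with two-scale weights** (parameters $V$ and $R$)
>
> 1. Mark each job as a probe independently with probability $1/G$. The other jobs are *ordinary*. A job is *admitted* at the first frame start at or after its arrival.
> 2. At a frame start, consider the type-$m$ jobs from the oldest unstarted ordinary job through the latest arrival, including finished ones. Let $\hat J_m$ be $G-1$ times the service already given to the probes among them. If there is no unstarted ordinary job, let $\hat J_m=0$.
> 3. Apply the frame rule with $w_m=y_m(t_0)+\hat J_m/R$ for the types with $n_m(t_0)>Z$. When filling VMs at a frame start or refilling one later, take probes first and then ordinary jobs, oldest first.
> 4. In every slot $t$, let $P_m(t)$ be the number of admitted unfinished type-$m$ probes. Set $a_m(t)=1$ if $t\equiv m \pmod M$ and $y_m(t)<P_m(t)$, and set $a_m(t)=0$ otherwise. Starting from $y(1)=0$, update
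> $$y(t+1)=\big(y(t)+a(t)-v(t)\big)^+ .$$

We call the event $a_m(t)=1$ a *request* of type $m$.

**Theorem 4.1.** There are constants $C_V$, $C_R$ and $C$ with the following property. Run Algorithm 2 with $V=C_V\tau$ and $R=C_RS$, on an input that is fixed in advance and is $B$-feasible for horizon $T$. Then, with probability at least $1-\delta$, the following hold for all $t\le T$.

- (a) The backlog in slot $t$ is at most $CK$.
- (b) $\mathrm{Cost}(t)\le\mathrm{OPT}_B(t)+CK$.
- (c) At most $NSt/K$ migrations occur by slot $t$.

**Remark 4.1.** If $B\ge S\ell$, the backlog and the total excess cost are $O(B)$, whatever the sizes are. If no size bound is available, one can take $S=B$, because a $B$-feasible input has no larger job.

**Remark 4.2.** The offline schedule has no reason to serve a type when our algorithm wants to probe it. The proof shows that its configurations can be *reordered* so that every request is met in the slot in which it is made. The reordering changes cumulative service and cost by only $O(K)$. We then compare the algorithm with the reordered sequence, against which probing carries no extra cost.

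*Proof.* See Appendix C.

## 5 Lower Bounds

Both bounds use one server that costs 1 in every slot in which it is on. The algorithms may be randomized and may know all parameters.

### 5.1 Backlog

**Theorem 5.1.** Let $\mathcal W=\{0,1\}^2$, $2\le S\le B$, $0\le\delta\le1/2$, $\Delta\ge0$ and $T\ge16S\Delta+2SB$. Suppose that on every $B$-feasible input an online algorithm, with probability at least $1-\delta$, keeps its backlog at most $Q$ through slot $T$ and has $\mathrm{Cost}(T)\le\mathrm{OPT}_B(T)+\Delta$. Then
$$Q\ge\tfrac14\max\Big\{B-1,\ S\min\big\{B-1,\lfloor\log_2(1/\delta)\rfloor-4\big\}\Big\}.$$
In particular, a deterministic algorithm ($\delta=0$) needs $Q\ge S(B-1)/4$.

**Remark 5.1.** Suppose $2^{-B}\le\delta\le1/T$ and $T\ge C'S^2B$ for a large enough constant $C'$. Then $K=\Theta(B+S\log(1/\delta))=O(SB)$. Theorem 5.1 applies with $\Delta=CK$ and gives $Q=\Omega(K)$. So Theorem 4.1(a) is order optimal in this range.

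*Proof.* See Appendix D.

### 5.2 Job Migration

**Theorem 5.2.** Let the maximal configurations be $(2,0)$ and $(0,1)$, and let $S=2$ and $B\ge6$. There is an absolute constant $\kappa>0$ with the following property. For every online algorithm, integer $Q\ge1$ and $T\ge Q/\kappa$, there is a $B$-feasible input on which, with probability at least $1/2$, either the backlog exceeds $Q$ by slot $T$, or
$$\mathrm{Cost}(T)-\mathrm{OPT}_B(T)+\#\text{migrations}\ \ge\ \kappa T/Q-Q .$$

Thus, for fixed $S\ge2$, the worst-case migration rate of either algorithm cannot be improved in order at the same backlog and excess cost.

*Proof.* See Appendix E.

## 6 Conclusion

An online scheduler that knows neither job sizes nor arrival statistics can match the running cost of the best offline schedule with backlog $B$. With randomization, it needs a constant multiple of $B$ plus a term of order $S\log((T+B)/\delta)$ in backlog, and its total excess cost has the same order.

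Our constants come from compactness arguments. They are not explicit and may be large. The results concern peak backlog rather than time-average backlog or individual delay, and they do not cover migration with downtime. We leave open whether a deterministic algorithm can attain backlog $O(SB)$ on every cluster, and whether the factor $S$ in Theorem 4.1(c) is needed.

## Appendix A: A Path Lemma

For $H>1$, we use two *charts* relating a point $x\in\mathbb R^d$ to its *price* $p\in\mathbb R^d_+$.

- **Exponential chart:** $x_i=H^{p_i}$ for all $i$.
- **Two-scale chart:** $d=2M$, $p=(p',p'')$ with $p',p''\in\mathbb R^M_+$, and $x=(Hp',p'')$.

If $\Phi$ is a maximum of finitely many affine functions, a slope is *active* at $x$ when a function with that slope attains the maximum there.

**Lemma A.1.** Fix either chart, a number $b\ge1$ and any function $E:[0,b]^d\to(0,\infty)$. There are a finite set $\mathcal R\subset[0,b]^d$ and $H_0>1$ with the following property. For every $H\ge H_0$ there is a finite maximum $\Phi$ of affine functions with slopes in $\mathcal R$ such that, at any point with price $p\in[0,b]^d$, every active slope $r$ satisfies $\|r-p\|_\infty<E(r)$.

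*Proof.* For the exponential chart this is [14, Lemma 2.1 and Corollary 2.2], whose proof is also given in [15, Section 2]. It is stated there for minima of affine functions at points $(h^{p_i})_i$, for all small $h$, on an arbitrary cube. Take $h=1/H$ and the cube $[-b,0]^d$, and change signs.

Now consider the two-scale chart. Let $I=[0,b]^M$, and let $|\cdot|$ be the Euclidean norm. For each $r'\in I$, the open balls with centers $r''\in I$ and radii $E(r',r'')$ cover $I$. Choose a finite subcover, with set of centers $\mathcal R(r')$, and put
$$E'(r')=\min_{r''\in\mathcal R(r')}E(r',r'').$$
Next choose a finite set $\mathcal R'\subset I$ such that the open balls with centers $r'\in\mathcal R'$ and radii $E'(r')$ cover $I$. Let $\mathcal R=\{(r',r''):r'\in\mathcal R',\ r''\in\mathcal R(r')\}$.

Give each $r\in\mathcal R$ the score
$$\tfrac H2\big[E'(r')^2-|p'-r'|^2\big]+\tfrac12\big[E(r)^2-|p''-r''|^2\big].$$
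Adding the common term $(H|p'|^2+|p''|^2)/2$ turns the score into an affine function of $x$ with slope $r$. Let $\Phi$ be the maximum of these functions.

By compactness, the maximum over $r'$ of the first bracket is at least some $\epsilon>0$ on $I$. The second bracket has absolute value at most some $\beta$. If $H\epsilon>2\beta$, every maximizer of the score therefore has a positive first bracket. A maximizer also maximizes the second bracket over $\mathcal R(r')$, so that bracket is positive too. Hence $|p'-r'|<E'(r')\le E(r)$ and $|p''-r''|<E(r)$. ∎

Let $F\subset\mathbb R^d\times\mathbb R$ be finite. An *$F$-path* is a finite concatenation of segments $x\to x+\alpha f$, with $\alpha\ge0$ and $(f,g)\in F$. Its *cost* is the sum of $\alpha g$ over its segments.

**Lemma A.2.** For either chart, there are $\gamma\in(0,1]$, $b\ge1$ and $H_0>1$, depending only on $F$, such that the following holds for $H\ge H_0$. Suppose an $F$-path has nonnegative prices, starts with $\|p\|_\infty\le\gamma$, and satisfies
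$$f\cdot p+g\le\gamma \tag{2}$$
at every point of every segment. Then $\|p\|_\infty\le b$ along the whole path, and its cost is at most $0$.

*Proof. Step 1: paths inside a given box.* Fix any $b\ge1$. Add the pairs $(e_i,0)$ to $F$, where $e_i$ are the unit vectors, and define
$$E(r)=\min\Big(\{\tfrac12\}\cup\Big\{\frac{f\cdot r+g}{2(1+\|f\|_1)}:(f,g)\in F,\ f\cdot r+g>0\Big\}\Big).$$
Take $\mathcal R$ and $\Phi$ from Lemma A.1. Let $\gamma$ be the minimum of $1$ and all positive numbers $(f\cdot r+g)/2$ with $r\in\mathcal R$ and $(f,g)\in F$.

Suppose $r$ is active at a point with price $p\in[0,b]^d$. If $f\cdot r+g>0$, then $f\cdot p+g>(f\cdot r+g)/2\ge\gamma$. Therefore
$$f\cdot p+g\le\gamma\quad\Longrightarrow\quad f\cdot r+g\le0. \tag{3}$$

At the starting point $x_0$, (3) applied to the pairs $(e_i,0)$ shows that every active slope is zero. So one of the affine functions is the constant $\Phi(x_0)$, and $\Phi\ge\Phi(x_0)$ everywhere.

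Along a segment, $\Phi$ is piecewise affine, with derivative $f\cdot r$ for an active $r$. By (2) and (3), this derivative is at most $-g$. Thus, as long as the price stays in $[0,b]^d$,
$$\Phi(x)+(\text{cost so far})\le\Phi(x_0),$$
and the cost so far is at most $0$.

If every $g$ is zero, this inequality forces $\Phi(x)=\Phi(x_0)$. The zero slope is then active at $x$, so $\|p\|_\infty<E(0)\le1/2$. By continuity, such a path never leaves the box.

*Step 2: choosing the box.* Apply Step 1 to the pairs $(f,0)$ and the unit box, and call the resulting tolerance $\gamma_0$. Put $b=(1+\max|g|)/\gamma_0$.

Consider a path satisfying the hypotheses for some $\gamma\le1$. It starts with $\|p/b\|_\infty\le\gamma_0$ and satisfies $f\cdot(p/b)\le\gamma_0$. In the exponential chart, $p/b$ is the price of $x$ for the parameter $H^b$. In the two-scale chart, it is the price of $x/b$. Step 1 therefore gives $\|p\|_\infty<b/2$ throughout, provided $H$ is large enough.

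Finally, apply Step 1 to $F$ and this $b$. This fixes $\gamma$ and gives the cost bound. ∎

## Appendix B: Proof of Theorem 3.1

Let $u(t)$ be the configurations of an optimal $B$-schedule, and let $J^*(t)$ be its remaining work. Then $\sum_{t\le T}c(u(t))\le\mathrm{OPT}_B(T)$. Put
$$D(t)=\sum_{i<t}\big(u(i)-v(i)\big),$$
so that $D(t)=J(t)-J^*(t)$. Interpolate $D$ linearly, and let $x_m=3+D_m/Z$. This is an $F$-path for
$$F=\{(u-v,\ c(v)-c(u)):u,v\in\mathcal W\},$$
with $\alpha=1/Z$ on every segment.

Take $\gamma,b,H_0$ from Lemma A.2 for the exponential chart. Set $C_V=\max\{N/\gamma,\ln H_0\}$ and $H=e^V$, so that $p_m=(\ln x_m)/V$.

Consider a frame starting at $t_0$. Each schedule serves at most $Z$ units of work in it, and $0\le J^*_m(t_0)\le B\le Z$. Hence, throughout the frame,
$$1+J_m(t_0)/Z\ \le\ x_m\ \le\ 4+J_m(t_0)/Z .$$
In particular $p\ge0$. Since $n_m\le J_m\le Sn_m$, we also get
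$$0\le\ln x_m-w_m\le\ln(S+4).$$
Combining this with (1), on every segment
$$(u-v)\cdot p+c(v)-c(u)\le\frac{N\ln(S+4)}V\le\gamma .$$
Each initial price is $(\ln3)/V\le\gamma$, so Lemma A.2 applies.

Its cost bound gives $\sum_tc(v(t))\le\sum_tc(u(t))$, which proves (b). Its price bound gives
$$J_m(t)\le Zx_m(t)\le Ze^{bV}=NB(S+4)^{bC_V},$$
which proves (a). Part (c) follows from the frame rule. ∎

## Appendix C: Proof of Theorem 4.1

Part (c) follows from the frame rule. We prove (a) and (b).

### C.1 Constants

Take $\gamma,b,H_0$ from Lemma A.2 for the two-scale chart and the set
$$F=\big\{\big((u-v,z),\ c(v)-c(u)\big):u,v\in\mathcal W,\ z\in\{-N,\dots,1\}^M\big\}.$$
Put
$$V=\frac{11NZ}\gamma,\quad \Lambda=\frac{11Nb}\gamma,\quad Y=bV=\Lambda Z,\quad \eta=\frac1{2\Lambda},\quad \Gamma=\frac{2GS\ell}\eta,$$
$$K_1=B+Z+\Gamma,\qquad K_2=(S+1)Y+K_1+2,$$
$$K_3=\lceil K_1+K_2\rceil+|\mathcal W|+1,\qquad K_4=B+Z+NMK_3 .$$
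Since $\ell\ge1$, we have $K\le S\tau\le2K$. Hence $\Gamma,K_1,\dots,K_4$ are all $O(K)$, and none of them depends on $R$. As $RZ\ge C_RK$, we can choose the constant $C_R\ge H_0$ so that
$$RZ\ge\max\{K_4,\ 2\Gamma+GK_2+NS\}. \tag{4}$$

### C.2 The Sampling Event

A *block* is a set of consecutive jobs of one type that arrive by slot $T$. Feasibility implies that at most $NT+B$ jobs arrive, so there are at most $(NT+B)^2$ nonempty blocks.

For a block, let $\omega$ be its total size and $\omega_p$ the total size of its probes. Then $G\omega_p$ is a sum of independent variables in $[0,GS]$, with mean $\omega$ and variance at most $GS\omega$. By Bernstein's inequality, its deviation from the mean exceeds $\sqrt{2GS\omega\ell}+2GS\ell/3$ with probability at most $2e^{-\ell}$. Also $\sqrt{2GS\omega\ell}\le\eta\omega+GS\ell/(2\eta)$. So, with probability at least $1-\delta$, every block satisfies
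$$|G\omega_p-\omega|\le\eta\omega+\Gamma. \tag{5}$$

We assume (5) from now on, and the rest of the proof is deterministic. Fix any horizon $T'\le T$ and an optimal $B$-schedule $u(1),\dots,u(T')$ for it. Write $U(t)=\sum_{i<t}u(i)$, so that $0\le A_m(t)-U_m(t)\le B$ for $t\le T'$.

### C.3 Probes and Requests

Let $\Pi_m(t)$ be the remaining work of the admitted type-$m$ probes at the start of slot $t$.

**Lemma C.1.** Suppose $y_m(i)\le Y$ for all $i\le t$, where $t\le T'$. Then $\Pi_m(t)\le K_2$, and for $1\le s\le t$,
$$\sum_{i=s}^ta_m(i)\le\frac1M\,\#\{i\in[s,t]:u_m(i)\ge1\}+K_1+K_2. \tag{6}$$

*Proof.* Drop the index $m$, and add an empty slot $0$.

No job is admitted inside a frame, and probes are taken first. So exactly $\sigma(i)=\min\{P(i),v(i)\}$ probes run in slot $i$, and $P(i+1)\ge(P(i)-v(i))^+$. By induction, $y(i)+a(i)\le P(i)$. The amount $\min\{y(i)+a(i),v(i)\}$ removed from the counter is therefore at most $\sigma(i)$. This gives
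$$\sum_{i=s}^{t-1}a(i)\le\sum_{i=s}^{t-1}\sigma(i)+y(t). \tag{7}$$

The work admitted by slot $i$, minus $U(i)$, lies in $[-Z,B]$. The jobs admitted in slots $s+1,\dots,t$ thus form a block of total size at most $U(t)-U(s)+B+Z$. By (5), the probes in a block have total size at most $(2\omega+\Gamma)/G$. Hence
$$\Pi(t)+\sum_{i=s}^{t-1}\sigma(i)\le\Pi(s)+\frac{U(t)-U(s)}{MN}+K_1. \tag{8}$$

Let $s\ge0$ be the last slot up to $t$ with $y(s)=P(s)$. Then $\Pi(s)\le SY$. A request is made in every $M$-th slot after $s$, so (7) gives
$$\sum_{i=s}^{t-1}\sigma(i)\ge\frac{t-s}M-2-Y.$$
Since $U(t)-U(s)\le N(t-s)$, (8) yields $\Pi(t)\le K_2$. The same argument applies at all earlier slots.

Now let $s$ be arbitrary. By (7) and $y(t)+a(t)\le P(t)\le\Pi(t)$, the left side of (6) is at most the left side of (8). The bound (6) follows from $\Pi(s)\le K_2$ and $u(i)\le N$. ∎

### C.4 Reordering the Offline Schedule

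We build a sequence $\tilde u(1),\tilde u(2),\dots$ in $\mathcal W$. It is used only in the analysis, so there need not be jobs available to execute it.

Keep one pool of configurations for each type, and one general pool. Pool $m$ has capacity $K_3$ and initially holds $K_3$ copies of the unit vector $e_m$. The general pool is initially empty. In slot $i$, do the following.

- *Insertion.* Suppose $u(i)$ is the $j$-th occurrence of that configuration in the offline schedule. Let $m\equiv j\pmod M$. If $u_m(i)\ge1$, *offer* $u(i)$ to pool $m$, which accepts it unless it is full. If $u(i)$ is not offered or not accepted, put it in the general pool.
- *Removal.* If slot $i$ has a request of type $m$, remove any member of pool $m$. If it has no request, remove any member of the general pool. Call the removed configuration $\tilde u(i)$.

A slot has at most one request, so this rule is unambiguous.

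**Lemma C.2.** Suppose $y_m(i)\le Y$ for all $m$ and all $i\le t$, where $t\le T'$. Then $\tilde u(1),\dots,\tilde u(t)$ are well defined, and $\tilde u(i)\ge a(i)$ coordinatewise. Moreover,
$$\Big\|\sum_{i\le t}\big(\tilde u(i)-u(i)\big)\Big\|_\infty\le NMK_3,\qquad \sum_{i\le t}c(\tilde u(i))\le\sum_{i\le t}c(u(i))+MK_3\max_{\mathcal W}c. \tag{9}$$

*Proof.* We use induction on $t$. After an insertion, the pools hold $MK_3+1$ configurations in total. The type pools hold at most $MK_3$, so the general pool is nonempty.

Suppose slot $t$ has a request of type $m$. In any interval of slots, a configuration that serves type $m$ and occurs $k$ times is offered to pool $m$ at least $k/M-1$ times. By (6), in any interval $[s,t]$ the type-$m$ requests exceed the offers by at most $K_1+K_2+|\mathcal W|\le K_3-1$.

Let $s\le t$ be the last slot in which pool $m$ was full after the insertion. Such a slot exists because the pool starts full. All later offers were accepted. After the insertion in slot $t$, the size of the pool is therefore
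$$K_3+\#\text{offers in }[s+1,t]-\#\text{requests in }[s,t-1].$$
Slot $s$ has at most one offer and slot $t$ has a request. So this size is at least
$$K_3+\#\text{offers in }[s,t]-\#\text{requests in }[s,t]\ \ge\ 1 .$$
Every member of pool $m$ serves type $m$, so $\tilde u(t)\ge a(t)$.

Finally, the removed configurations together with the current pool contents form the same multiset as the inserted configurations together with the initial contents. The current and the initial contents each have $MK_3$ members. This gives (9). ∎

### C.5 Accuracy of the Weights

**Lemma C.3.** Let $t_0\le T'$ be a frame start. Suppose $y_m(i)\le Y$ for $i\le t_0$, and $J_m(t_0)\le\Lambda RZ$. Then
$$\big|w_m-y_m(t_0)-J_m(t_0)/R\big|\le2Z .$$

*Proof.* All quantities are taken at $t_0$. If $n_m\le Z$, then $w_m=0$, $y_m\le P_m\le Z$ and $J_m/R\le SZ/R\le Z$, which proves the claim.

Otherwise, consider the block in Step 2 of the algorithm, taking it to be empty if there is no unstarted ordinary job. Its ordinary jobs are exactly the unstarted ordinary jobs of type $m$. Their total size is $\omega-\omega_p\le J_m$. By (5) and $G\ge4$, we have $\omega_p\le\omega/2+\Gamma/4$. Hence $\omega\le2J_m+\Gamma$.

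An ordinary job is started only when all older unfinished ordinary jobs of its type are running. So at most $N$ of them are started and unfinished. It follows that
$$0\le J_m-(\omega-\omega_p)\le\Pi_m+NS,\qquad 0\le(G-1)\omega_p-\hat J_m\le(G-1)\Pi_m .$$
Using (5), Lemma C.1 and (4),
$$|\hat J_m-J_m|\le|G\omega_p-\omega|+G\Pi_m+NS\le2\eta J_m+2\Gamma+GK_2+NS\le2RZ .$$
Dividing by $R$ proves the claim. ∎

### C.6 Completing the Proof

Put $D(t)=\sum_{i<t}(\tilde u(i)-v(i))$, and interpolate $D$ and $y$ linearly. Use the two-scale chart with $H=R$ and
$$x=\frac1V\big(D+K_4\mathbf 1,\ y\big),\qquad p'=\frac{D+K_4\mathbf 1}{RV},\qquad p''=\frac yV .$$
Slot $t$ contributes a segment with $\alpha=1/V$ and
$$f=\big(\tilde u(t)-v(t),\ y(t+1)-y(t)\big),\qquad g=c(v(t))-c(\tilde u(t)).$$
By (4), the initial price has norm $K_4/(RV)\le Z/V\le\gamma$.

We show by induction on $t\le T'$ that segment $t$ is defined, has nonnegative prices and satisfies (2), and that (9) holds through slot $t$. Assume this for all earlier slots. By (9) and $0\le A_m-U_m\le B$,
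$$|D_m(i)-J_m(i)|\le B+NMK_3=K_4-Z\qquad(i\le t). \tag{10}$$
Lemma A.2, applied to the earlier segments, bounds the prices by $b$. Together with (10), this gives
$$y_m(i)\le Y,\qquad J_m(i)\le bRV=\Lambda RZ\qquad(i\le t). \tag{11}$$
So Lemma C.2 defines $\tilde u(t)$ and gives (9) through slot $t$. Lemma C.3 applies at the start $t_0$ of the current frame.

Within a frame, each coordinate of $D$ and $y$ moves by at most $Z$. By (10) and (4), along segment $t$,
$$0\le Vp'_m-J_m(t_0)/R\le2K_4/R\le2Z,\qquad |Vp''_m-y_m(t_0)|\le Z .$$
Thus $p'\ge0$, and $p''\ge0$ because $y\ge0$. Lemma C.3 now gives
$$\|V(p'+p'')-w\|_\infty\le5Z. \tag{12}$$

Write $y(t+1)-y(t)=a-v+\xi$, where $0\le\xi\le v$. If $\xi_m>0$, then $y_m(t)<N$ and $y_m(t+1)=0$. Hence $\xi\cdot Vp''\le N^2\le NZ$ along the segment. Since $a\le\tilde u$ and $p''\ge0$,
$$V(f\cdot p+g)\le(\tilde u-v)\cdot V(p'+p'')+V\big(c(v)-c(\tilde u)\big)+NZ .$$
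By (1), (12) and $\|\tilde u-v\|_1\le2N$, the right side is at most $11NZ=\gamma V$. This completes the induction.

By (11), the backlog is at most $M\Lambda RZ=O(K)$, which proves (a). The cost bound of Lemma A.2 and (9) give
$$\mathrm{Cost}(T')\le\sum_{t\le T'}c(\tilde u(t))\le\mathrm{OPT}_B(T')+MK_3\max_{\mathcal W}c .$$
The event (5) does not depend on $T'$, so (b) holds for all horizons up to $T$ simultaneously. ∎

## Appendix D: Proof of Theorem 5.1

Fix an integer $k$ with $1\le k\le B-1$, and let $n=\lfloor8\Delta/k\rfloor+1$. The input has $2n$ phases of $kS$ slots each. Their total length is at most $16S\Delta+2SB\le T$. In each phase, $k$ jobs of size 1 arrive, one every $S$ slots starting with its first slot. They have type 1 in odd phases and type 2 in even phases.

An offline schedule can hold each type-1 job and run it with a type-2 job of the next phase. Its backlog is at most $k+1\le B$, so $\mathrm{OPT}_B(T)\le nk$.

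Call a phase *light* if the algorithm keeps the server on in at most $3k/4$ of its slots. At the end of a light phase, at least $k/4$ of its jobs are unstarted.

With probability at least $1-\delta$, the backlog stays at most $Q$ and the cost is at most $nk+\Delta\le9nk/8$. In that event at most $3n/2$ phases are not light, so at least a quarter of the phases are light. Taking $k=B-1$ gives $Q\ge(B-1)/4$.

For general $k$, some fixed phase is light with probability at least $(1-\delta)/4\ge1/8$. Its jobs have $2^k$ subsets. So there is a fixed set of at least $k/4$ of its jobs that are all unstarted at its end, with probability at least $2^{-k-3}$.

Change the sizes of these jobs to $S$. The new input is $B$-feasible, because serving each job on arrival keeps the backlog at most $S\le B$. With the same random choices, the algorithm behaves identically on the two inputs until it starts one of the changed jobs. On the new input, its backlog therefore reaches $Sk/4$ with probability at least $2^{-k-3}$.

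If $k\le\log_2(1/\delta)-4$, this probability exceeds $\delta$, and so $Q\ge Sk/4$. Take the largest permitted $k$. If there is none, the second term of the claimed bound is nonpositive. ∎

## Appendix E: Proof of Theorem 5.2

Let $h=6Q$ and $q=1/(6h)$. In each of the slots $1,4,7,\dots$, one job of each type arrives. Type-2 jobs have size 1. Each type-1 job is independently *short* (size 1) with probability $q$, and *long* (size 2) otherwise.

An offline schedule serves each type-2 job on arrival. Whenever two waiting type-1 jobs have equal sizes, it runs them together in the following one or two slots. Its backlog is at most 6. Hence every realization is $B$-feasible, and
$$\mathrm{OPT}_B(T)\le A_1(T)/2+A_2(T).$$

The algorithm learns nothing about a job's size before starting it. We may therefore draw an i.i.d. sequence of sizes in advance, and assign its entries to type-1 jobs in the order in which they start.

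Split the first $\lceil T/3\rceil-Q$ entries into groups of $3h$, discarding any remainder. Call a group *good* if it has exactly one short entry and that entry lies in its middle third. Groups are good independently, each with probability
$$hq(1-q)^{3h-1}\ge1/12 .$$
If $T/Q$ exceeds a large absolute constant, Chebyshev's inequality shows that, with probability at least $1/2$, at least $1/24$ of the groups are good. For a small enough absolute constant $\kappa$, the number of good groups is then at least $2\kappa T/Q$.

Suppose this event occurs and the backlog stays at most $Q$. Then all the entries in the groups have been assigned by slot $T$. Let $\nu$ be the number of slots in which the algorithm runs exactly one type-1 job. At most $Q$ units of work remain unserved, so
$$\mathrm{Cost}(T)-\mathrm{OPT}_B(T)\ge\nu/2-Q. \tag{13}$$

A *run* is a maximal interval of slots in which type 1 is served. Type-2 jobs accumulate during a run, so a run lasts fewer than $3Q$ slots and starts fewer than $h$ jobs. The short job of a good group is therefore the only short job in its run. That run ends before slot $T$, since the last job of the group starts in a later run.

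If two jobs are served in every slot of this run, its total service is even. Some long job then receives exactly one unit of service in the run. That job is not served in two consecutive slots, so it migrates by slot $T$. Thus each such run either contains a slot counted by $\nu$ or involves a migrated long job. A long job belongs to at most two runs, so
$$\nu+2\,\#\text{migrations}\ge2\kappa T/Q .$$

Together with (13), this proves the claimed alternative with probability at least $1/2$ over the input and the algorithm's random choices. Averaging over the input gives a fixed input with the same property. ∎
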